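# Integer-valued autoregressive models without counting sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integer autoregressive (INAR) model is defined through counting sequences, but its likelihood, moments and forecasts use only the form $G(s)F(s)^{Z_{t-1}}$ of its conditional probability generating function. Goto and Fujimori (2023) test which distribution the counting sequence has. We ask whether the counting sequence has to exist, that is, whether $F$ must have non-negative coefficients. It need not. Let $F$ be real and analytic on the closed unit disc, with $F(1)=1$, and not a monomial. We prove that $F$ defines a count autoregression for some $G$ if and only if $|F(s)|\le F(|s|)$ on the disc and the formal variance of $F$ is positive. In particular, the variance $\mu(1-\mu)$ of binomial thinning, which is the minimum over counting sequences, is not a barrier. An explicit model attains every smaller positive variance, and finitely many higher cumulants can be prescribed freely, even with Poisson disturbances. If the stationary first-order process satisfies $\mathrm E R^{Z_t}<\infty$, the largest possible gap below $\mu(1-\mu)$ is asymptotic to $4(1-\mu)\sqrt{1+\mu}\,R^{-3/2}$.

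## 1. Introduction

Time series of counts arise in epidemiology, insurance and many other fields; see Davis et al. (2021) for a survey. The INAR model of McKenzie (1985) and Al-Osh and Alzaid (1987) replaces the multiplication in an autoregression by a sum of Bernoulli variables, called a counting sequence. Latour (1997) allowed general counting distributions. Particular choices were studied by Zhu and Joe (2003), Ristić et al. (2009), Bourguignon and Weiß (2017) and Aly and Bouzar (2019). Goto and Fujimori (2023) proposed to check the choice through the relation between the mean $\mu$ and the variance $\sigma^2$ of the counting distribution.

All these models satisfy
$$
\mathrm E\big(s^{Z_t}\mid\mathcal F_{t-1}\big)=G(s)\prod_{i=1}^pF_i(s)^{Z_{t-i}},\tag{1.1}
$$
where $\mathcal F_{t-1}$ is generated by the past of the process, and $F_i$ and $G$ are the probability generating functions (pgfs) of the counting sequences and the disturbance. Processes of the form (1.1) are called affine or compound autoregressive (Darolles et al., 2006; Lu, 2021; Anne et al., 2026). The counting variables are never observed, and (1.1) only requires the *product* to be a pgf. This leads to two questions.

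*Which functions $F_i$ can occur in (1.1)? Can the variance estimated by the test lie below the binomial value $\mu(1-\mu)$, where no counting sequence exists?*

In this paper, we answer the first question for all functions analytic on the closed unit disc (Theorem 3.1), and the second in the affirmative. Goto and Fujimori simulate from the BerG family, in which a parameter $\xi$ is zero under the null hypothesis and positive under the alternative. This family still defines a count process when $\xi<0$, exactly as long as $\sigma^2>0$ (Theorem 3.2). We also show that the higher cumulants are unrestricted (Theorem 3.3), and we find the sharp asymptotic relation between the gap $\mu(1-\mu)-\sigma^2$ and the marginal tail (Theorem 3.4).

There are two lines of related work. In continuous time, Markov processes on the half-line with an affine Laplace exponent are the branching processes with immigration described by Kawazu and Watanabe (1971). We know of no corresponding description for counts in discrete time.

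The closest results concern signs of coefficients. Poincaré (1883) showed that a polynomial positive on $[0,\infty)$ has a multiple with non-negative coefficients, and Ruzsa and Székely (1983) studied the analogous question for convolutions. These results repair one function, whereas we need one multiplier for all powers of $F$. De Angelis (2003) characterized the polynomials whose high powers have positive coefficients; see also Bergweiler and Eremenko (2015). Michelen and Sahasrabudhe (2020) settled the case of non-negative coefficients. Their criterion consists of a strict modulus inequality on the whole plane and a combinatorial covering property.

These theorems already yield some functions $F$ with a negative coefficient, and we use De Angelis's theorem for Theorem 3.3. We also follow these authors in applying the saddle point method separately on several ranges of indices. Our criterion, however, is needed only on the unit disc, allows equality, and has no combinatorial part. It includes functions of which no power is a pgf, such as the BerG functions with $\xi<0$.

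Section 2 introduces the model and two lemmas. Section 3 gives the main results and their consequences for the test. Section 4 contains a numerical example. The sufficiency part of Theorem 3.1 is proved in the Appendix.

## 2. Preliminary

We write $[s^k]f$ for the $k$-th Taylor coefficient of $f$, and $f\succeq g$ if all coefficients of $f-g$ are non-negative. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $\mathcal A$ be the set of functions $F$ that are analytic in a neighborhood of $\{|s|\le1\}$, have real coefficients, and satisfy $F(1)=1$. For $F\in\mathcal A$, put $\Lambda(w):=\log F(e^w)$. The *cumulants* of $F$ are the numbers $\Lambda^{(j)}(0)$. The first two are
$$
\mu=F'(1),\qquad \sigma^2=\mu(1-\mu)+F''(1).\tag{2.1}
$$

We call $(F_1,\dots,F_p,G)$ *admissible* if $G\prod_iF_i^{n_i}$ is a pgf for all integers $n_1,\dots,n_p\ge0$. Then (1.1) defines a Markov chain of order $p$. We still call $G$ the disturbance distribution; it is the law of $Z_t$ after $p$ zeros.

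An admissible tuple is *positive* if all coefficients of all these pgfs are positive. If $G(0)$ and all $F_i(0)$ are positive, this can be arranged by multiplying $G$ by a Poisson pgf.

Finally, $F$ is *admissible* if $(F,G)$ is admissible for some $G$. If each $(F_i,G_i)$ is admissible, so is $(F_1,\dots,F_p,\prod_iG_i)$. Conversely, each $F_i$ in an admissible tuple is admissible. Hence it suffices to characterize single functions.

**Remark 2.1.** If $F$ is a pgf with $\mu<1$, then $F''(1)\ge0$, with equality only for the Bernoulli distribution. Thus every counting sequence has $\sigma^2\ge\mu(1-\mu)$, and equality characterizes binomial thinning.

For a real power or Laurent series $f=\sum f_js^j$, define
$$
\Phi_f(r,\phi):=\frac{f(r)^2-|f(re^{\mathrm i\phi})|^2}{2(1-\cos\phi)}=\sum_{j<k}f_jf_kr^{j+k}D_{k-j}(\phi),\qquad D_j(\phi):=\frac{1-\cos j\phi}{1-\cos\phi},\tag{2.2}
$$
by continuity at $\phi=0$. We have $0\le D_j\le j^2$, and $\Phi_F(1,0)=\sigma^2$ for $F\in\mathcal A$.

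**Example 2.1.** For $0<\mu<1$ and $\xi\ge-(1-\mu)/2$, let
$$
F_{\mu,\xi}(s):=1-\frac{\mu(1-s)}{1+\xi(1-s)}=\frac{1-\mu+\xi}{1+\xi}\cdot\frac{1+bs}{1+as},\qquad a:=\frac{-\xi}{1+\xi},\quad b:=\frac{\mu-\xi}{1-\mu+\xi}.
$$
Since $|a|<1$, this function belongs to $\mathcal A$. It has mean $\mu$, variance $\sigma^2=\mu(1-\mu+2\xi)$, and coefficients $\mu\xi^{k-1}/(1+\xi)^{k+1}$ for $k\ge1$. For $\xi\ge0$ it is a linear fractional pgf, and for $0<\xi<\mu$ it is the BerG pgf of Bourguignon and Weiß (2017). For $\xi<0$, its coefficients of index $2,4,6,\dots$ are negative.

Direct calculation shows that $b>a$, that $1-ab$ has the sign of $\sigma^2$, and that
$$
\Phi_f(r,\phi)=\frac{(b-a)(1-abr^2)\,r}{(1+ar)^2\,|1+are^{\mathrm i\phi}|^2}\qquad\text{for } f(s)=\frac{1+bs}{1+as}.\tag{2.3}
$$

The first lemma is a variant of Poincaré's theorem.

**Lemma 2.1.** *(a) If a real polynomial $P$ is positive on $[0,\infty)$, then $Pe^{\lambda s}\succeq0$ for all large $\lambda$.*

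*(b) If $F\in\mathcal A$ is positive on $[0,1]$, there is $M\succeq0$, analytic near the closed unit disc, such that $M(0)>0$ and $FM\succeq0$.*

*Proof.* (a) Up to a positive constant, $P$ is a product of factors $s+\alpha$ with $\alpha>0$ and factors $s^2-2\alpha s+\gamma$ with $\gamma>\alpha^2$. It suffices to treat one quadratic factor. With $x=k/\lambda$,
$$
[s^k](s^2-2\alpha s+\gamma)e^{\lambda s}=\frac{\lambda^k}{k!}\{x^2-(2\alpha+\lambda^{-1})x+\gamma\}.
$$
The discriminant is negative for large $\lambda$.

(b) Write $F=Pe^L$, where $P(s)=\prod(1-s/\zeta)$ runs over the zeros of $F$ in the closed unit disc. Then $P$ is positive on $[0,\infty)$, and $L=\sum l_js^j$ is real and analytic near the disc. Take $M=\exp(\lambda s+\sum|l_j|s^j)$ with $\lambda$ from (a). ∎

**Lemma 2.2.** *Let $(F,G)$ be admissible with $F\in\mathcal A$, and suppose that the Taylor series of every $F^nG$, $n\ge0$, converges for $|s|<R$. Then $F$ is analytic on this disc and satisfies $|F(s)|\le F(|s|)$ there.*

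*Proof.* The function $F=(FG)/G$ is meromorphic on the disc, and finite and positive on $(0,R)$. If $G(s)\ne0$, then $F^nG\succeq0$ gives $|F(s)|^n|G(s)|\le F(|s|)^nG(|s|)$. Taking $n$-th roots and letting $n\to\infty$ proves the inequality outside a discrete set. Hence $F$ has no poles, and the inequality extends by continuity. ∎

## 3. Main results

### 3.1. Characterization of the admissible operators

The monomials $1,s,s^2,\dots$ are clearly admissible. The next theorem treats all other members of $\mathcal A$.

**Theorem 3.1.** *Suppose that $F\in\mathcal A$ is not a monomial. Then $F$ is admissible if and only if*
$$
|F(s)|\le F(|s|)\quad\text{for all }|s|\le1,\qquad\text{and}\qquad\sigma^2>0.\tag{3.1}
$$
*In this case, $G$ can be chosen with $G(0)>0$ and with finite moments up to any prescribed order.*

*Proof.* Sufficiency and the last assertion are proved in Appendix B.

Let $(F,G)$ be admissible. Lemma 2.2 and continuity give the first condition, and hence $\sigma^2=\Phi_F(1,0)\ge0$. Suppose that $\sigma^2=0$. Since $F$ is not a monomial, $\Lambda$ is not linear, so
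$$
\Lambda(w)=\mu w+\alpha w^j+O(w^{j+1})\quad\text{with }\alpha\ne0\text{ and }j\ge3.
$$
Let $X_n$ have pgf $F^nG$. The characteristic function of $(X_n-n\mu)/n^{1/j}$ at $y$ converges to $\exp\{\alpha(\mathrm iy)^j\}$. By Lévy's continuity theorem, this limit is a characteristic function. It equals $1+o(y^2)$, so its distribution has second moment zero. This contradicts $\alpha\neq0$. ∎

**Remark 3.1.** The second condition in (3.1) does not follow from the first. By (2.3), $F_{\mu,\xi}$ with $\xi=-(1-\mu)/2$ satisfies the first condition but has $\sigma^2=0$.

**Remark 3.2.** The assumption $F\in\mathcal A$ says that the coefficients of $F$ decay exponentially. The modulus inequality remains necessary without it, but we make no claim about sufficiency in that case.

### 3.2. Examples of the operators

For Example 2.1, the disturbance can be given explicitly. The proof does not use Theorem 3.1.

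**Theorem 3.2.** *Let $0<\mu<1$ and $0<\sigma^2<\mu(1-\mu)$. Put $\xi:=\{\sigma^2-\mu(1-\mu)\}/(2\mu)$ and $q:=\sqrt{ab}\in(0,1)$, with $a,b$ as in Example 2.1. Then $F_{\mu,\xi}$ and the negative binomial pgf*
$$
G(s)=\Big(\frac{1-q}{1-qs}\Big)^2
$$
*form a positive admissible pair. No pgf with radius of convergence larger than $1/q$ forms an admissible pair with $F_{\mu,\xi}$.*

*Proof.* Put $\gamma:=\sqrt{a/b}\in(0,1)$ and $w:=qs$. Then $F_{\mu,\xi}(s)$ is a positive multiple of $B(w):=(\gamma+w)/(1+\gamma w)$. Fix $n\ge1$, and write
$$
B^n=\sum_k\alpha_kw^k,\qquad S_k:=\alpha_0+\dots+\alpha_k,\qquad \nu:=n\frac{1-\gamma}{1+\gamma}.
$$
We must show that $[w^k]B^n/(1-w)^2=S_0+\dots+S_k$ is positive for every $k$.

First let $k\le\nu$. The function $f=B^n$ satisfies $(\gamma+w)(1+\gamma w)f'=n(1-\gamma^2)f$. For $\beta_j:=j\alpha_j$, this gives
$$
\gamma(\beta_{j+1}-2\beta_j+\beta_{j-1})=(1+\gamma)^2(\nu-j)\alpha_j,\qquad j\ge1.
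$$
We have $\alpha_0>0$ and $\beta_1>\beta_0=0$. By induction, $\beta_{j+1}>\beta_j$ for all $j\le\nu$. Thus $\alpha_0,\dots,\alpha_k$ are positive, which settles this case.

Next let $k>\nu$. We have
$$
\sum_j(1-S_j)w^j=\frac{1-B^n}{1-w}=(1-\gamma)\sum_{i=0}^{n-1}\frac{B^i}{1+\gamma w}.
$$
The last summands are the classical discrete Laguerre functions. They are orthogonal in the Hardy space $H^2$, because $|B|=1$ on the unit circle and $1/(1+\gamma w)$ is the reproducing kernel at the zero of $B$. Each has squared norm $1/(1-\gamma^2)$. Hence $\sum_j(1-S_j)^2=\nu$, and the Cauchy–Schwarz inequality yields
$$
S_0+\dots+S_k\ge k+1-\sqrt{(k+1)\nu}>0.
$$

Finally, suppose that the disturbance pgf of an admissible pair converges for $|s|<R$, where $1/q<R<1/a$. By Lemma 2.2, the modulus inequality holds on that disc. But (2.3) is negative for $r>1/q$, a contradiction. ∎

**Remark 3.3.** Goto and Fujimori (2023, Remark 2.1) ask for count variables whose mean and variance are parametrized separately. By our Remark 2.1, no such family can cover the whole strip $0<\mu<1$, $\sigma^2>0$. The admissible operators $F_{\mu,\xi}$ do cover it. For $\xi<0$, the only singularity of $F_{\mu,\xi}$ is on the negative axis, so by Pringsheim's theorem no power of it is a pgf.

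The simulations of Goto and Fujimori use a Poisson disturbance. With this disturbance, we can still prescribe any finite number of cumulants.

**Theorem 3.3.** *Let $m\ge2$, $0<\chi_1<1$, $\chi_2>0$ and $\chi_3,\dots,\chi_m\in\mathbb R$. There is a polynomial $F\in\mathcal A$, with first cumulants $\chi_1,\dots,\chi_m$ and at least one negative coefficient, such that $(F,e^{\lambda(s-1)})$ is a positive admissible pair for all large $\lambda$.*

We use the following theorem of De Angelis (2003), in the form of Bergweiler and Eremenko (2015, Theorem A). *Let $f=f_0+\dots+f_ds^d$ be real, with $f_0,f_1,f_{d-1},f_d>0$ and $|f(s)|<f(|s|)$ for all $s\notin[0,\infty)$. Then $f^n\succeq0$ for all large $n$.*

*Proof.* Extend the list to an even length greater than $m$, and choose the last entry so negative that the corresponding moment is negative. Any $F$ with these cumulants has a negative coefficient. Denote the new length again by $m$. Prescribing the cumulants amounts to prescribing the $m$-jet of $F$, that is, its Taylor polynomial of degree $m$ at $s=1$.

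Call a real function $f$, analytic near $\{|s|\le R\}$, *strict up to $R$* if $f>0$ on $[0,R]$ and $\Phi_f(r,\phi)\ge cr$ for all $r\le R$ and all $\phi$. This property is stable under small perturbations in the $C^2$ norm on the disc. Indeed, the numerator in (2.2) is even in $\phi$ and vanishes at $\phi=0$. Its second derivative in $\phi$ is $r$ times a quadratic expression in $f,f',f''$ with bounded coefficients. Hence $|\Phi_f-\Phi_g|\le Cr\|f-g\|_{C^2}$ for $g$ near $f$.

By (2.3), the function $F_{\mu,\xi}$ with mean $\chi_1$ and variance $\chi_2$ is strict up to $1$. The required jet differs from its jet by $(1-s)^3P(s)$ for some polynomial $P$. Put
$$
\Psi(y):=y^3\Big\{1-\Big(\frac y{1+y}\Big)^m\Big\}^3.
$$
Then $\Psi(y)=y^3+O(y^{m+3})$ at $0$. Moreover, $\Psi$ is rational, finite at infinity, and has its only pole at $-1$. So $\Psi,\Psi',\Psi''$ are bounded on $\operatorname{Re}y\ge0$. Therefore
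$$
F_{\mu,\xi}(s)+\varepsilon^3P(s)\Psi\big((1-s)/\varepsilon\big)
$$
has the required jet and is strict up to $1$ for small $\varepsilon>0$.

Truncate the Taylor series of this function at a high degree, and restore the jet by adding a small polynomial of degree at most $m$. We obtain a polynomial $f$ with the required jet which is strict up to $1$. Applying stability to $f(Rs)$ shows that $f$ is strict up to some $R>1$.

Fix $R_1\in(1,R)$ and put
$$
F(s):=f(s)+P_N(s)+(s/R_1)^N(1+s),
$$
where $P_N$ has degree at most $m$ and restores the jet. The coefficients of $P_N$ tend to zero as $N\to\infty$, so $f+P_N$ is strict up to $R$ for large $N$. In particular, its first two coefficients are positive. The triangle inequality gives $|F(s)|<F(|s|)$ for $|s|\le R$, $s\notin[0,\infty)$.

For $r\ge R$, put $X:=(r/R_1)^N$ and $J:=\max(m,\deg f)$, and take $N>J$. By (2.2),
$$
F(r)\ge X-Cr^J,\qquad \Phi_F(r,\phi)\ge rX^2-CN^2r^{J+1}X-Cr^{2J}.
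$$
Since $X/r^J\ge(R/R_1)^NR^{-J}$, both bounds are positive for all $r\ge R$ once $N$ is large.

De Angelis's theorem now gives $F^n\succeq0$ for $n\ge n_0$. Lemma 2.1(a) gives $F^ne^{\lambda s}\succeq0$ for the finitely many $n<n_0$ when $\lambda$ is large. Since $F(0)>0$, any further increase of $\lambda$ makes the pair positive. ∎

### 3.3. Asymptotic properties of the mean–variance test

In this subsection, $n$ is the sample size. Let $(\mu_i,\sigma_i^2)$ and $(\mu_\epsilon,\sigma^2_\epsilon)$ be the first two cumulants of $F_i$ and $G$, and put
$$
\boldsymbol\mu_0:=(\mu_1,\dots,\mu_p,\mu_\epsilon)^\top,\quad\boldsymbol\theta_0:=(\sigma_1^2,\dots,\sigma_p^2,\sigma^2_\epsilon)^\top,\quad \mathbf Y_{t-1}:=(Z_{t-1},\dots,Z_{t-p},1)^\top.
$$
Let $\hat{\boldsymbol\mu}_n$ be the least squares coefficient of $Z_t$ on $\mathbf Y_{t-1}$, and let $\hat{\boldsymbol\theta}_n$ be that of the squared residuals. For a continuously differentiable map $\boldsymbol\kappa$, the statistic of Goto and Fujimori (2023) is
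$$
T_n=n\{\boldsymbol\kappa(\hat{\boldsymbol\mu}_n)-\hat{\boldsymbol\theta}_n\}^\top\widehat{\mathbf W}^{-1}\{\boldsymbol\kappa(\hat{\boldsymbol\mu}_n)-\hat{\boldsymbol\theta}_n\},
$$
where $\widehat{\mathbf W}$ consistently estimates the asymptotic variance $\mathbf W$ of $\boldsymbol\kappa(\hat{\boldsymbol\mu}_n)-\hat{\boldsymbol\theta}_n$. Their martingale argument carries over once stationarity is established without counting sequences.

**Proposition 3.1.** *Let $(F_1,\dots,F_p,G)$ be positive and admissible, with $F_i\in\mathcal A$, $\sum_i\mu_i<1$, and $G$ having a finite eighth moment. Then (1.1) has a stationary solution, unique in law, which is ergodic and has $\mathrm EZ_t^8<\infty$. For this solution, $T_n$ converges in distribution to the chi-square law with $p+1$ degrees of freedom if $\boldsymbol\kappa(\boldsymbol\mu_0)=\boldsymbol\theta_0$. Otherwise $T_n\to\infty$ in probability.*

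*Proof.* By (1.1), the first eight conditional cumulants of $Z_t$ are linear in $\mathbf Y_{t-1}$. In particular, the conditional mean is $\boldsymbol\mu_0^\top\mathbf Y_{t-1}$, so $\mu_i\ge0$, and the conditional variance is $v_t:=\boldsymbol\theta_0^\top\mathbf Y_{t-1}$. The error $e_t:=Z_t-\boldsymbol\mu_0^\top\mathbf Y_{t-1}$ satisfies $\mathrm E(e_t^8\mid\mathcal F_{t-1})\le C(1+\sum_iZ_{t-i})^4$. For the chain started at zero, the $L^8$ norms thus satisfy
$$
\|Z_t\|_8\le\sum_i\mu_i\|Z_{t-i}\|_8+C\Big(1+\sum_i\|Z_{t-i}\|_8\Big)^{1/2},
$$
and they are bounded by induction. The chain of $p$-tuples is irreducible, aperiodic and tight, hence positive recurrent. Fatou's lemma gives the stationary eighth moment.

The matrix $\mathbf J:=\mathrm E\,\mathbf Y_{t-1}\mathbf Y_{t-1}^\top$ is non-singular because the stationary law has full support. The ergodic theorem and the martingale central limit theorem give $\hat{\boldsymbol\mu}_n-\boldsymbol\mu_0=O_p(n^{-1/2})$. Since $n^{-1}\sum e_t\mathbf Y_{t-1}\mathbf Y_{t-1}^\top\to0$, replacing the residuals by $e_t$ changes $\hat{\boldsymbol\theta}_n$ by $o_p(n^{-1/2})$. With $\mathbf K$ the Jacobian of $\boldsymbol\kappa$ at $\boldsymbol\mu_0$, we obtain
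$$
\boldsymbol\kappa(\hat{\boldsymbol\mu}_n)-\hat{\boldsymbol\theta}_n=\boldsymbol\kappa(\boldsymbol\mu_0)-\boldsymbol\theta_0+\frac1n\sum_t\{e_t\mathbf K-(e_t^2-v_t)\mathbf I\}\mathbf J^{-1}\mathbf Y_{t-1}+o_p(n^{-1/2}).
$$
The summands are stationary, ergodic martingale differences, and their covariance is $\mathbf W$. Given the past, $e_t$ takes infinitely many values. So $\mathbf x^\top\mathbf W\mathbf x=0$ forces $\mathbf x^\top\mathbf J^{-1}\mathbf Y_{t-1}=0$ almost surely, and hence $\mathbf x=0$. Both assertions follow from the martingale central limit theorem. ∎

**Remark 3.4.** Among models with counting sequences, binomial thinning lies on the boundary and is identified by its variance. Neither is true in the class (1.1). Theorem 3.2 gives alternatives on the lower side, and the test is consistent against them. Theorem 3.3 gives processes without a counting sequence whose first $m$ conditional moments are those of a Poisson INAR(1) model with large disturbance mean. Against these, the asymptotic power equals the level.

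### 3.4. The tail of the marginal distribution

In Theorem 3.2, $q\to1$ as $\sigma^2\to0$, so a small variance comes with a heavy tail. We now quantify this for all operators. Fix $0<\mu<1$, and consider the stationary first-order processes given by positive admissible pairs with $F\in\mathcal A$ and $F'(1)=\mu$. Let $\Delta(\mu,R)$ be the supremum of $\mu(1-\mu)-\sigma^2$ over those with $\mathrm ER^{Z_t}<\infty$.

**Theorem 3.4.** *If such a process has $\mathrm ER^{Z_t}<\infty$ for every $R$, then $F(s)=1-\mu+\mu s$. Moreover,*
$$
\lim_{R\to\infty}R^{3/2}\Delta(\mu,R)=4(1-\mu)\sqrt{1+\mu}.
$$

*Proof. Upper bound.* Let $\Pi$ be the stationary pgf, and suppose that $\Pi(R)<\infty$ with $R>1$. Every state has positive probability, so Lemma 2.2 applies on $|s|<R$. For $1\le r<R$, we have $\Pi(r)=G(r)\Pi(F(r))\ge\Pi(F(r))$, whence $F(r)\le r$. Thus $|F|\le R$ on the disc, and the coefficients of $F$ satisfy $|f_j|\le R^{1-j}$. Letting $R\to\infty$ proves the first assertion.

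The same bounds give, uniformly in $F$,
$$
f_0=1-\mu+O(R^{-1}),\qquad f_1=\mu+O(R^{-1}),\qquad F''(1)=2f_2+O(R^{-2}).
$$
Wiener's inequality (see Bohr, 1914) states that if $\sum g_jw^j$ is bounded by $1$ on the unit disc, then $|g_j|\le1-|g_0|^2$ for $j\ge1$. The function $\{F(Rw)-f_0\}/(Rw)$ is bounded by $1+R^{-1}$. After normalizing it, we obtain $f_4\le\{1-\mu^2+O(R^{-1})\}R^{-3}$.

The modulus inequality gives $F(r)+F(-r)\ge0$. At $r^4=R^3/(1+\mu)$, this yields
$$
-f_2\le f_0r^{-2}+f_4r^2+O(r^4R^{-5})\le2(1-\mu)\sqrt{1+\mu}\,R^{-3/2}+O(R^{-2}).
$$
The upper bound follows from (2.1).

*Lower bound.* Fix $0<\rho<1$, put $\gamma:=\rho(1-\mu^2)$, and fix $0<\tau<2\sqrt{(1-\mu)\gamma}$. Choose $\varepsilon>0$ so that
$$
h(w):=\frac{\mu+\rho w^3}{1+\mu\rho w^3}+\varepsilon w^2=\mu+\varepsilon w^2+\gamma w^3+O(w^6)
$$
satisfies $h(1)<1$. Let
$$
F(s):=A+\alpha s\,h(s/R)-\tau R^{-3/2}s^2,
$$
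where $A$ and $\alpha$ are determined by $F(1)=1$ and $F'(1)=\mu$. As $R\to\infty$, we have $A\to1-\mu$, $\alpha\to1$ and $F''(1)=-2\tau R^{-3/2}+O(R^{-2})$. For large $R$, $F$ is positive on $[0,R]$ and $F(R)<R$.

We claim that $\Phi_{F/s}>0$ for $0<r\le R$ when $R$ is large. With $x=r/R$, formula (2.2) gives, uniformly in $r$ and $\phi$,
$$
\Phi_{F/s}(r,\phi)=\alpha^2\Phi_h(x,\phi)+\frac{\alpha A}r\{\mu+O(x^2)\}-\alpha\tau R^{-3/2}r\{\mu+O(x^2)\}+O(R^{-3/2}).\tag{3.2}
$$
Since $D_3=(D_2-1)^2\ge1-2D_2$, we have, for $2\gamma x\le\varepsilon$,
$$
\Phi_h=\mu\varepsilon x^2D_2+\mu\gamma x^3D_3+O(x^5)\ge\mu\gamma x^3(1-Cx^2).
$$
Moreover,
$$
\gamma x^3+\frac{1-\mu}r\ge2\sqrt{(1-\mu)\gamma}\,R^{-3/2}r\qquad\text{and}\qquad R^{-3/2}\le \frac{R^{-1/2}}r.
$$
By the choice of $\tau$, there is therefore $x_0>0$ such that (3.2) is positive for $x\le x_0$ and all large $R$.

For $x_0\le x\le1$, apply (2.3) to the first summand of $h$, as a function of $\rho w^3$. With the triangle inequality, this gives $\Phi_h\ge cD_3$. At the zeros $\phi=\pm2\pi/3$ of $D_3$, the two summands of $h$ have different arguments, so $\Phi_h>0$ there too. By compactness, $\Phi_h\ge c$ on this range, while the other terms of (3.2) are $O(R^{-1/2})$. This proves the claim.

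Hence $F(Rs)/F(R)$ satisfies (3.1), and it forms a positive admissible pair with some $\tilde G$. Put $G(s):=\tilde G(s/R)/\tilde G(1/R)$. Then $(F,G)$ is a positive admissible pair with $G(R)<\infty$, and
$$
\mathrm E(R^{Z_t}\mid Z_{t-1})=G(R)F(R)^{Z_{t-1}}\le\tfrac12R^{Z_{t-1}}+C.
$$
Starting from zero and using Fatou's lemma, we see that the stationary law of Proposition 3.1 has $\mathrm ER^{Z_t}<\infty$. Thus $\liminf R^{3/2}\Delta(\mu,R)\ge2\tau$. Let $\tau\uparrow2\sqrt{(1-\mu)\gamma}$ and then $\rho\uparrow1$. ∎

## 4. Numerical example

Take $\mu=0.3$ and $\xi=-0.2$ in Theorem 3.2. Then $q=1/2$, and the model is
$$
\mathrm E(s^{Z_t}\mid Z_{t-1}=n)=\frac1{(2-s)^2}\Big(\frac{5+5s}{8+2s}\Big)^n.
$$
Its conditional mean is $0.3n+2$ and its conditional variance is $0.09n+4$. Any counting sequence with mean $0.3$ would give a variance slope of at least $0.21$.

The transition probabilities obey $8p_{n+1,k}=5p_{n,k}+5p_{n,k-1}-2p_{n+1,k-1}$, so the likelihood is easy to evaluate. Table 1 shows the first few.

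**Table 1.** The coefficients of $F$ and the transition probabilities.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $[s^k]F$ | 0.6250 | 0.4688 | −0.1172 | 0.0293 | −0.0073 | 0.0018 |
| $p_{0,k}$ | 0.2500 | 0.2500 | 0.1875 | 0.1250 | 0.0781 | 0.0469 |
| $p_{1,k}$ | 0.1563 | 0.2734 | 0.2051 | 0.1440 | 0.0909 | 0.0554 |
| $p_{2,k}$ | 0.0977 | 0.2441 | 0.2380 | 0.1587 | 0.1072 | 0.0647 |
| $p_{3,k}$ | 0.0610 | 0.1984 | 0.2518 | 0.1850 | 0.1199 | 0.0774 |

## Appendix A. Coefficients of small index

We use Laplace's method in the following form. Suppose that, on $[-\delta,\delta]$,
$$
\psi(\phi)=-v\phi^2/2+O(v|\phi|^3),\qquad \operatorname{Re}\psi(\phi)\le-cv\phi^2,\qquad g(\phi)=1+O(|\phi|).
$$
The substitution $\phi=y/\sqrt v$ and dominated convergence give
$$
\int_{-\delta}^\delta g\,e^\psi\,d\phi=\{1+o(1)\}\sqrt{2\pi/v}\qquad\text{as }v\to\infty.\tag{A.1}
$$
This is uniform as long as $c$, $\delta$ and the implied constants are fixed. In our applications, the integral is real by symmetry.

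The next lemma shows that a multiplier removes the need for the covering property of Michelen and Sahasrabudhe (2020).

**Lemma A.1.** *Let $L=\sum_{j\ge1}l_js^j$ be a non-zero real convergent series with $\operatorname{Re}L(s)\le L(|s|)$ near $0$. There are $\eta>0$ and a polynomial $Q\succeq0$ with $Q(0)=1$ such that*
$$
[s^k]\,Qe^{nL}\ge0\qquad\text{for all integers }n\ge0\text{ and }0\le k\le\eta n.
$$

*Proof.* Call a series *good* if it satisfies the conclusion. A finite sum of good series is good: multiply the polynomials and take the smallest $\eta$. If $L(s)$ is good, so is $L(s^d)$. It is enough to check goodness for large $n$, since $\eta$ can be decreased until $\eta n<1$ for the remaining $n$.

*Step 1: reduction.* We select exponents as in the definition of the characteristic exponents of a Puiseux series. Let $j_0$ be the least $j$ with $l_j\ne0$. Given $j_0,\dots,j_i$, let $d_i$ be their greatest common divisor, and let $j_{i+1}$ be the least $j$ with $l_j\ne0$ and $d_i\nmid j$. This produces a finite sequence $j_0<\dots<j_g$. Put $j_{g+1}:=\infty$.

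Take $\omega=e^{\pi\mathrm i/j_0}$ if $i=0$, and $\omega=e^{2\pi\mathrm i/d_{i-1}}$ if $i\ge1$. Then $\omega^{j_i}\ne1$ and
$$
0\le L(r)-\operatorname{Re}L(r\omega)=l_{j_i}(1-\operatorname{Re}\omega^{j_i})r^{j_i}+O(r^{j_i+1}).
$$
Hence $l_{j_i}>0$. Now $L=L_0+\dots+L_g$, where
$$
L_i:=\sum_{h\le i}\frac{l_{j_h}}{g+1-h}s^{j_h}+\sum_{j_i<j<j_{i+1}}l_js^j
$$
is a series in $s^{d_i}$. It therefore suffices to prove that $L$ is good when
$$
L=P+T,\qquad P=\sum_{j\in E}l_js^j,\qquad T=\sum_{j>m}l_js^j.
$$
Here $E$ is a finite set with greatest common divisor $1$, $l_j>0$ for $j\in E$, and $m=\max E$. Put $d:=\min E$.

*Step 2: the range $An^{1-d/m}\le k\le\eta n$, for a large constant $A\ge1$.* Since $\gcd E=1$, we have $\sum_{j\in E}D_j\ge c$. Together with $D_j\le j^2$, this gives a small $r_0>0$ such that
$$
L(r)-\operatorname{Re}L(re^{\mathrm i\phi})\ge cr^d(1-\cos d\phi)+cr^m(1-\cos\phi),\qquad r\le r_0.\tag{A.2}
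$$
We may also assume that $rL'(r)$, $\sum j^2l_jr^j$ and $\sum j^3|l_j|r^j$ lie between $cr^d$ and $Cr^d$ for $r\le r_0$.

Put $\eta:=r_0L'(r_0)$, and choose $r\le r_0$ with $nrL'(r)=k$. Then $nr^d$ is comparable to $k\ge A$, and $nr^m\ge cA$. By Cauchy's formula, $[s^k]e^{nL}$ is a positive multiple of
$$
\int_{-\pi}^\pi\exp\{nL(re^{\mathrm i\phi})-nL(r)-\mathrm ik\phi\}\,d\phi.
$$
By (A.1) and (A.2), the part $|\phi|\le\pi/d$ is at least $ck^{-1/2}$ for large $A$. By (A.2), the rest is at most $Ce^{-cA}k^{-1/2}$ in modulus. These constants do not depend on $A$. We fix $A$ so large that $[s^k]e^{nL}>0$ throughout the range.

*Step 3: the range $k\le N:=An^{1-d/m}+d$.* Write $f\preceq_Ng$ if $[s^k]f\le[s^k]g$ for all $k\le N$. This relation is preserved under multiplication by a series with non-negative coefficients.

Let $B:=e^{nP}$. From $ndl_ds^dB\preceq sB'\preceq_NNB$, we obtain
$$
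s^dB\preceq_NCn^{-d/m}B.\tag{A.3}
$$
Applying (A.3) $m$ times gives $(ns^m)^dB\preceq_NCB$. Next, $ye^y\preceq(d+y^d)e^y$ as series in $y$, because $j\le d+j(j-1)\cdots(j-d+1)$ for every integer $j\ge0$. Substitute $y=nl_ms^m$ and multiply by $e^{nP-y}\succeq0$. It follows that
$$
ns^mB\preceq_NC_1B,\tag{A.4}
$$
with $C_1$ independent of $n$.

Choose $M>0$ with $C_1\sum_{j>m}|l_j|M^{m-j}\le1/2$, and put $Q:=\sum_{j=0}^{d-1}(Ms)^j$. We have $MsQ=Q-1+M^ds^d$, so (A.3) gives $sQB\preceq_NM^{-1}QB$ for large $n$. Let $\bar T:=\sum_{j>m}|l_j|s^j$. Combining the last bound with (A.4), we get $n\bar TQB\preceq_N\frac12QB$. Therefore
$$
Qe^{nL}\succeq QB-\sum_{j\ge1}\frac{(n\bar T)^j}{j!}QB\succeq_N(2-e^{1/2})QB\succeq0.
$$

Finally, if $N<k\le\eta n$, then $[s^k]Qe^{nL}$ is a positive combination of coefficients covered by Step 2. ∎

## Appendix B. Proof of Theorem 3.1

We prove sufficiency. Assume (3.1), and fix an integer $\beta\ge2$. We first construct an entire multiplier that makes the coefficients of index $k\le\mu n$ non-negative and leaves only very small negative coefficients beyond $\mu n$. A factor with a polynomial tail then absorbs these.

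Dividing $F$ by a power of $s$ preserves (3.1), and a disturbance for the quotient also works for $F$. So we may assume that $F(0)>0$. Then $F>0$ on $[0,1]$, since a zero at $r>0$ would make $F$ vanish on a circle.

**Step 1: strict convexity.** We claim that $\Lambda''(x)>0$ for $x\le0$. At $x=0$, this is assumed. For $x<0$, write
$$
\Lambda(x+w)=\Lambda(x)+\Lambda'(x)w+\alpha w^j+O(w^{j+1}),\qquad\alpha\ne0,\quad j\ge2.
$$
The inequality $\operatorname{Re}\Lambda(x+w)\le\Lambda(x+\operatorname{Re}w)$ yields $\alpha(\cos^j\phi-\cos j\phi)\ge0$ for all $\phi$. Taking $\phi$ small shows that $\alpha>0$. Taking $\phi=2\pi/j$ then shows that $j=2$, which proves the claim.

Thus $\Lambda'$ increases from $0$ to $\mu$ on $(-\infty,0]$. Apply Lemma A.1 to $L=\log\{F/F(0)\}$ to obtain $Q$ and $\eta$; we may take $\eta<\mu$. Define $r_1\in(0,1)$ by $\Lambda'(\log r_1)=\eta$.

Choose $\delta\in(0,\pi)$ so that $\Lambda(x+\mathrm i\phi)$ is analytic, with $\operatorname{Re}\Lambda''\ge c$, on the rectangle $\log r_1\le x\le\delta$, $|\phi|\le\delta$. On this rectangle,
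$$
\operatorname{Re}\Lambda(x+\mathrm i\phi)\le\Lambda(x)-c\phi^2.\tag{B.1}
$$

**Step 2: points of equality.** Put
$$
u(r,\phi):=1-\frac{|F(re^{\mathrm i\phi})|^2}{F(r)^2},\qquad\Omega:=[r_1,1]\times[-\pi,\pi].
$$
The function $u$ is real analytic near $\Omega$. It satisfies $0\le u\le1$ on $\Omega$, and $u_{\phi\phi}(r,0)=2\Lambda''(\log r)>0$. Let $S$ be the set of points $re^{\mathrm i\phi}$, with $(r,\phi)\in\Omega$ and $\phi\ne0$, at which $u=0$ and either $r=1$ or $u_{\phi\phi}=0$.

We claim that $S$ is finite. On the unit circle, this holds because $u(1,\cdot)$ is analytic and not identically zero. Consider a point of $S$ with $r<1$, and let $\tilde\Lambda$ be a local branch of $\log F(e^w)$ there. The non-negative function $\Lambda(x)-\operatorname{Re}\tilde\Lambda(x+\mathrm i\phi)$ vanishes at this point, so its Hessian is positive semidefinite. Its $\phi\phi$ entry is $\operatorname{Re}\tilde\Lambda''=u_{\phi\phi}/2=0$. Hence the mixed entry $\operatorname{Im}\tilde\Lambda''$ also vanishes. The point is therefore a zero of $(sF'/F)'$. This function is meromorphic near the closed disc and not identically zero, so the claim follows.

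The polynomial $\prod_{\zeta\in S}(s-\zeta)(s-\bar\zeta)$ is positive on $[0,\infty)$. By Lemma 2.1(a), there is an entire function $U\succeq0$ with $U(0)>0$ that vanishes on $S$.

We use Łojasiewicz's inequality (Bierstone and Milman, 1988, Theorem 6.4) in the following form. *If $f$ and $g$ are real analytic near a compact rectangle, and $f$ vanishes at every zero of $g$ in the rectangle, then $|f|^j\le C|g|$ there for some $j$ and $C$.* Apply it on $\Omega$ to $f=|U(re^{\mathrm i\phi})|^2$ and $g=u+u_{\phi\phi}^2$. Note also that the zeros of $u(1,\cdot)$ have finite order. After replacing $U$ by a high power, we have
$$
|U(re^{\mathrm i\phi})|\le C(u+|u_{\phi\phi}|)\ \text{ on }\Omega,\qquad|U(e^{\mathrm i\phi})|\le Cu(1,\phi)^{\beta+1}\ \text{ for }\delta\le|\phi|\le\pi.\tag{B.2}
$$

Since $u(r,\cdot)$ is non-negative and periodic with bounded second derivative, Taylor's formula gives $u_\phi^2\le Cu$. Moreover, the number of zeros of $u_{\phi\phi}(r,\cdot)$ in $[-\pi,\pi]$ is bounded uniformly in $r\in[r_1,1]$. Indeed, this analytic function is not identically zero for any $r$, so at each point of $\Omega$ one of its $\phi$-derivatives is non-zero. Rolle's theorem and compactness give the bound.

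Substituting $y=u_\phi$ between consecutive zeros, we obtain, uniformly in $r\in[r_1,1]$,
$$
\int_{-\pi}^\pi\Big|\frac{F(re^{\mathrm i\phi})}{F(r)}\Big|^n|U(re^{\mathrm i\phi})|\,d\phi\le C\int_{-\pi}^\pi\big(ue^{-nu/2}+|u_{\phi\phi}|e^{-cnu_\phi^2}\big)\,d\phi\le\frac C{\sqrt n}.\tag{B.3}
$$

**Step 3: the range $k\le\mu n$.** Put $G_1:=QUe^{\lambda s}$ and $a_n(k):=[s^k]F^nG_1$, where $\lambda>0$ is chosen below. By Lemma A.1, $a_n(k)\ge0$ for $k\le\eta n$.

For $\eta n\le k\le\mu n$, choose $r=e^x\in[r_1,1]$ with $n\Lambda'(x)=k$. Cauchy's formula gives
$$
\frac{2\pi r^ka_n(k)}{F(r)^nG_1(r)}=\int_{-\pi}^\pi\frac{F(re^{\mathrm i\phi})^nG_1(re^{\mathrm i\phi})}{F(r)^nG_1(r)}e^{-\mathrm ik\phi}\,d\phi.
$$
We have $|Q(re^{\mathrm i\phi})|\le Q(r)$ and $U(r)\ge U(0)$. By (B.3), the part $|\phi|\ge\delta$ is thus at most
$$
Ce^{-\lambda r_1(1-\cos\delta)}n^{-1/2}
$$
in modulus, with $C$ independent of $\lambda$. For fixed $\lambda$, (A.1) and (B.1) show that the part $|\phi|\le\delta$ equals $\{1+o(1)\}\{2\pi/(n\Lambda''(x))\}^{1/2}$, uniformly in $x$.

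Fix $\lambda$ large. Then, for all large $n$,
$$
a_n(k)\ge cn^{-1/2}e^{n\Lambda(x)-kx},\qquad\eta n\le k\le\mu n.
$$
If $\mu n-\sqrt n\le k\le\mu n$, then $|x|\le Cn^{-1/2}$, and convexity gives $n\Lambda(x)-kx\ge(\mu n-k)x\ge-C$. Consequently, for all large $n$,
$$
a_n(k)\ge0\ \text{ for }k\le\mu n,\qquad\sum_{k\le\mu n}a_n(k)\ge c.\tag{B.4}
$$

**Step 4: the range $k>\mu n$.** We show that, for all large $n$,
$$
a_n(k)\ge-Ck^{-\beta-1}\qquad\text{for }k>\mu n.\tag{B.5}
$$
Cauchy's estimate on a circle of radius slightly larger than $1$ gives a constant $C_2$ such that $|a_n(k)|\le Ce^{-ck}$ for $k\ge C_2n$. So let $\mu n<k<C_2n$, and use Cauchy's formula on the unit circle. By (B.2), the part $|\phi|\ge\delta$ is bounded in modulus by
$$
C\int u^{\beta+1}e^{-nu/2}\,d\phi\le Cn^{-\beta-1}.
$$

The remaining part is
$$
I:=\frac1{2\pi\mathrm i}\int_{-\mathrm i\delta}^{\mathrm i\delta}e^{n\Lambda(w)-kw}G_1(e^w)\,dw.
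$$
Let $x\in(0,\delta]$ minimize $n\Lambda(y)-ky$ over $y\in[0,\delta]$, and move the vertical segment to $\operatorname{Re}w=x$. Since $n\Lambda(y)-ky\le0$ on $[0,x]$, (B.1) bounds the two horizontal segments by $Ce^{-cn}$. For the new vertical segment, there are two cases.

- If $x<\delta$, then $n\Lambda'(x)=k$. By (A.1), the contribution is positive for large $n$, uniformly in $k$.
- If $x=\delta$, then $k\ge n\Lambda'(\delta)$. Hence $n\Lambda(\delta)-k\delta\le-n\{\delta\Lambda'(\delta)-\Lambda(\delta)\}\le-cn$, and the contribution is $O(e^{-cn})$.

In both cases $I\ge-Ce^{-cn}$, and (B.5) follows.

**Step 5: construction of $G$.** Let $h_k:=(k+1)^{-\beta}$ and $H(s):=\sum_kh_ks^k$. Splitting the sum at $k/2$ shows that $\sum_{j\le k}h_jh_{k-j}\le Ch_k$.

Let $n$ be large. For $k\le\mu n$, (B.4) gives $[s^k]F^nG_1H\ge0$. For $k>\mu n$, (B.4), (B.5) and the monotonicity of $h_k$ give
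$$
[s^k]F^nG_1H=\sum_{j\le k}a_n(j)h_{k-j}\ge ch_k-\frac Cn\sum_{j\le k}h_jh_{k-j}\ge\Big(c-\frac Cn\Big)h_k.
$$
Hence there is $n_0$ such that $F^nG_1H\succeq0$ for all $n\ge n_0$.

Take $M$ from Lemma 2.1(b). Then $F^nM^{n_0}=(FM)^nM^{n_0-n}\succeq0$ for $n\le n_0$. Let $G$ be $G_1HM^{n_0}$ divided by its value at $1$. Then $F^nG$ is a pgf for every $n\ge0$, and $G(0)>0$. Since $G_1M^{n_0}$ is analytic near the closed unit disc, $G$ has finite moments of every order less than $\beta-1$. As $\beta$ was arbitrary, the proof is complete. ∎

## References

Al-Osh, M. A. and Alzaid, A. A. (1987). First-order integer-valued autoregressive (INAR(1)) process. *J. Time Series Anal.* 8, 261–275.

Aly, E.-E. A. A. and Bouzar, N. (2019). Expectation thinning operators based on linear fractional probability generating functions. *J. Indian Soc. Probab. Stat.* 20. arXiv:1709.03129.

Anne, G., Lu, Y., Yu, X. and Zhou, X. (2026). Near-unit-root theory for affine processes. arXiv:2605.27859.

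Bergweiler, W. and Eremenko, A. (2015). Distribution of zeros of polynomials with positive coefficients. *Ann. Acad. Sci. Fenn. Math.* 40, 375–383.

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 5–42.

Bohr, H. (1914). A theorem concerning power series. *Proc. London Math. Soc.* (2) 13, 1–5.

Bourguignon, M. and Weiß, C. H. (2017). An INAR(1) process for modeling count time series with equidispersion, underdispersion and overdispersion. *TEST* 26, 847–868.

Darolles, S., Gourieroux, C. and Jasiak, J. (2006). Structural Laplace transform and compound autoregressive models. *J. Time Series Anal.* 27, 477–503.

Davis, R. A. et al. (2021). Count time series: a methodological review. *J. Amer. Statist. Assoc.* 116, 1533–1547.

De Angelis, V. (2003). Asymptotic expansions and positivity of coefficients for large powers of analytic functions. *Int. J. Math. Math. Sci.* 2003(16), 1003–1025.

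Goto, Y. and Fujimori, K. (2023). A test for counting sequences of integer-valued autoregressive models. arXiv:2307.10276.

Kawazu, K. and Watanabe, S. (1971). Branching processes with immigration and related limit theorems. *Theory Probab. Appl.* 16, 36–54.

Latour, A. (1997). The multivariate GINAR(p) process. *Adv. Appl. Probab.* 29, 228–248.

Lu, Y. (2021). The predictive distributions of thinning-based count processes. *Scand. J. Stat.* 48, 42–67.

McKenzie, E. (1985). Some simple models for discrete variate time series. *Water Resour. Bull.* 21, 645–650.

Michelen, M. and Sahasrabudhe, J. (2020). A characterization of polynomials whose high powers have non-negative coefficients. *Discrete Analysis*. arXiv:1910.06890.

Poincaré, H. (1883). Sur les équations algébriques. *C. R. Acad. Sci. Paris* 97, 1418.

Ristić, M. M., Bakouch, H. S. and Nastić, A. S. (2009). A new geometric first-order integer-valued autoregressive (NGINAR(1)) process. *J. Statist. Plann. Inference* 139, 2218–2226.

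Ruzsa, I. Z. and Székely, G. J. (1983). Convolution quotients of nonnegative functions. *Monatsh. Math.* 95, 235–239.

Zhu, R. and Joe, H. (2003). A new type of discrete self-decomposability and its application to continuous-time Markov processes for modeling count data time series. *Stoch. Models* 19, 235–254.
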